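\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{R}}
\newcommand{\Avg}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}

\title{Differentiable Symmetrization over Any Permutation Group\\
with Polynomially Many Network Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a network over a permutation group $G\le S_N$ makes it invariant and keeps it smooth, at the price of $|G|$ evaluations. Weighted frames can be much cheaper while preserving continuity. We show that this saving cannot survive one derivative. If a fixed rule for taking weighted averages over the orbit of the input turns every smooth function on $\R^N$ into a differentiable invariant one, then it uses all $|G|$ group elements on an open set of inputs.
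We then remove this obstruction by evaluating the network at points off the orbit. For every $G$ and every fixed $k$, we construct a linear projection of $C^k(\R^N)$ onto the invariant, or equivariant, functions. It uses $O(N^{k+2})$ evaluations per input and enlarges $C^k$ errors by at most a polynomial in $N$. In exact real arithmetic, its evaluation points and weights are computed in quasi-polynomial time for every $G$. The time is polynomial for solvable groups and for symmetric or alternating groups permuting the rows of the input. In particular, any $C^k$ network can be made exactly symmetric or antisymmetric in its $n$ arguments, and remain $C^k$, with polynomial overhead.
\end{abstract}

\section{Introduction}

Many successful neural architectures have a symmetry of the data built in \citep{cohen,qi,zaheer}. In the physical sciences, the model must also be smooth. Forces are first derivatives of a learned energy, and the kinetic energy of a learned wave function involves second derivatives. This paper asks how much it costs to have exact symmetry and smoothness together, when the symmetry is an arbitrary group $G$ of permutations of the $N$ input coordinates.

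The Reynolds operator, which averages a network $f$ over $G$, provides both properties but evaluates $f$ at $|G|$ points. At the other extreme, one may evaluate $f$ once, at a canonical rearrangement of the input. This destroys differentiability. For example, if $G=S_2$, then $f(\max(x_1,x_2),\min(x_1,x_2))$ usually has a kink along $x_1=x_2$. For smooth $f$, the kink disappears when we subtract
\[
\tfrac12|x_1-x_2|\,(\partial_1f-\partial_2f)(m,m),\qquad m=\tfrac12(x_1+x_2),
\]
and this correction is zero when $f$ is already invariant. It looks at $f$ near $(m,m)$, a point outside the orbit of the input. For a large group there are exponentially many patterns of ties, nested in each other, and all the corresponding kinks must be removed at once.

\citet{kicki} sought a $G$-invariant architecture that is universal and stays tractable for large groups. Their sum-product layer shares the encoder evaluations among the group elements, but it still contains one term for each of them.

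Our goal is to remove the factor $|G|$ for all permutation groups, while keeping exact symmetry, any prescribed number $k$ of continuous derivatives, and a free choice of the underlying network. The paper proceeds as follows.
\begin{enumerate}[leftmargin=*]
\setlength\itemsep{0em}
\item Section~\ref{sec:related} reviews earlier work.
\item Sections~\ref{sec:arch} and~\ref{sec:inv} define a linear symmetrization layer $\Sym$. Its output is exactly equivariant, and it leaves equivariant functions unchanged.
\item Section~\ref{sec:univ} shows that the layer of order $k$ preserves $C^k$, with norm at most $c_kN^{10k+1}$ (Theorem~\ref{thm:smooth}). Hence $C^k$ approximation results for unconstrained networks carry over to exactly equivariant ones. A variant preserves $C^\infty$, at a cost that depends on the precision of the input.
\item Section~\ref{sec:cost} shows that the layer of order $k$ needs at most $(N^2+16N)\binom{N+k}{k}$ network evaluations and $N$ canonizations of discrete strings (Theorem~\ref{thm:cost}). In contrast, every weighted average over the orbit that preserves differentiability on $\R^N$, with weights independent of the network, needs all $|G|$ terms (Theorem~\ref{thm:lower}).
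\item Section~\ref{sec:cases} gives the running times for particular groups, for fixed $k$ and in exact real arithmetic.
\item Section~\ref{sec:conc} discusses limitations and open questions.
\end{enumerate}

\section{Related Work}
\label{sec:related}

Universal invariant networks for general permutation groups were obtained by \citet{yarotsky}, from group averaging and from generators of the invariant ring, and by \citet{maron}, from tensors of high order. A channel of the network of \citet{kicki} has the form $\sum_{g\in G}\prod_j\phi_j(x_{g(j)})$. All these models are smooth if their activations are, but they are exponentially expensive for some groups. For the full symmetric group, the channel above is a permanent, whose evaluation is \#P-hard \citep{valiant}. Generating sets of invariants can also be hard to compute \citep{garg}.

A second line of work looks for a small number of features that separate orbits \citep{dymgortler,cahill,balan}. The features built from sorting or from maxima are piecewise linear, so in general they are not differentiable. \citet{siegel} prove approximation rates for several equivariant ReLU architectures.

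The methods closest to ours symmetrize an arbitrary network. Frame averaging \citep{puny}, canonicalization \citep{kaba} and probabilistic symmetrization \citep{kim} all take a weighted average of the network over the orbit of the input. \citet{dls} showed that unweighted frames can destroy continuity. They constructed small weighted frames that preserve it, for rotations and for permutations of point clouds. \citet{pozdnyakov} used weighted ensembles of coordinate systems for smooth rotational symmetrization. Our Theorem~\ref{thm:lower} shows that, for permutation groups acting on all of $\R^N$, no small weighted frame preserves differentiability.

Antisymmetric networks are usually built from determinants \citep{pfau}. A general network can be antisymmetrized at factorial cost \citep{lin}, and a cheaper ansatz based on sorting was proposed by \citet{sortlet}. We know of no earlier polynomial-cost method that applies to an arbitrary network, preserves its derivatives, and fixes all antisymmetric functions.

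Our construction borrows from the theory of extension of smooth functions. Patching local polynomials with a multiscale partition of unity goes back to \citet{whitney}. Linear operators whose values depend on few samples, and their efficient computation, were developed by \citet{fefferman} and \citet{fk}, with constants that depend on the dimension. Here the dimension is the main parameter. We therefore decompose the space according to the clusters of the input entries, and attach a canonical coset of $G$ to each cluster pattern. The cosets are computed by the algorithms of \citet{babailuks} and \citet{babai16,babai19}.

\section{Smooth Symmetrization Layer}

We first define the layer and check its symmetry. We then prove that it preserves smoothness and universality, and finally analyze its cost.

\subsection{Layer Architecture}
\label{sec:arch}

Let $N\ge2$, and let $G\le S_N$ act on $\R^N$ by $(gx)_i=x_{g^{-1}(i)}$. A group permuting the rows of an $n\times d$ input is the special case $N=nd$. The outputs lie in a finite-dimensional Euclidean space $W$ with an orthogonal representation $\tau$ of $G$. For $f:\R^N\to W$ we put
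\[
(g\cdot f)(x)=\tau(g)f(g^{-1}x).
\]
We call $f$ \emph{equivariant} if $g\cdot f=f$ for all $g\in G$. The trivial representation gives invariant functions, and the sign of the row permutation gives antisymmetric ones.

We use the maximum norm on $\R^N$, with closed balls $B(x,r)$. The norm $\|D^af(x)\|$ is that of the $a$-th derivative as a multilinear map. We write
\[
\|f\|_{k,U}=\max_{0\le a\le k}\sup_{x\in U}\|D^af(x)\|,
\qquad
U_x=\bigcup_{g\in G}B(gx,1).
\]
A constant such as $c_k$ depends only on its subscript and may change from line to line.

The layer has three ingredients: gates, stencils and coset averages. All three are indexed by patterns.

\paragraph{Patterns.}
A \emph{pattern} is an ordered partition of $\{1,\dots,N\}$ into nonempty blocks. The \emph{gaps} of $x$ are the $N-1$ differences between consecutive entries of $x$ in sorted order. For $\theta\ge0$, cutting the sorted list at every gap larger than $\theta$ gives a pattern $\pi_\theta(x)$. We have $\pi_\theta(gx)=g\pi_\theta(x)$. Lowering $\theta$ refines the pattern, so each $x$ has at most $N$ different patterns.

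Let $p_\pi$ be the linear map that replaces each entry by the mean of its block in $\pi$. It has norm $1$, it satisfies $p_{g\pi}=gp_\pi g^{-1}$, and
\begin{equation}
\label{eq:close}
\|x-p_\pi x\|\le N\theta\qquad\text{if }\pi=\pi_\theta(x).
\end{equation}
Since order statistics are continuous, patterns have the following stability property.
\begin{itemize}
\item[(S)] If no gap of $x$ lies in a compact interval $J\subset(0,\infty)$, then $\pi_\theta(y)$ is the same pattern for all $\theta\in J$ and all $y$ in a neighborhood of $x$.
\end{itemize}

\paragraph{Gates.}
The gates select, smoothly, the patterns of the input at a given scale.

\begin{lemma}
\label{lem:gates}
There are smooth functions $\chi_\pi:\R^N\to[0,1]$ such that:
\begin{enumerate}[label=(\roman*)]
\setlength\itemsep{0em}
\item $\sum_\pi\chi_\pi=1$, and $\chi_{g\pi}(gx)=\chi_\pi(x)$ for all $g\in S_N$;
\item if $x$ lies in the closed support of $\chi_\pi$, then $\pi=\pi_\theta(x)$ for some $\theta\in(\frac12,1)$;
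\item $\sum_\pi\|D^a\chi_\pi(x)\|\le c_aN^{6a}$ for all $a\ge0$ and all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$. Let $Q=N^2$. For $q=1,\dots,Q$ put
\[
\theta_q=\frac12+\frac{q}{2(Q+1)},\qquad
\beta_q(x)=\prod_{i\ne j}\psi\bigl(4(Q+1)(x_i-x_j-\theta_q)\bigr).
\]
The open intervals of radius $1/(4(Q+1))$ around the $\theta_q$ are disjoint, and there are fewer than $Q$ differences $x_i-x_j$. Hence some $\beta_q(x)$ equals $1$, and $S=\sum_q\beta_q\ge1$. Define
\[
\chi_\pi(x)=\frac1{S(x)}\sum_{q:\ \pi_{\theta_q}(x)=\pi}\beta_q(x).
\]
At a point of $\supp\beta_q$ no gap equals $\theta_q$, so by (S) the pattern $\pi_{\theta_q}$ is constant near that point. Thus each $\chi_\pi$ is smooth, and (i) and (ii) hold. Moreover, $\sum_\pi\|D^a\chi_\pi\|\le\sum_q\|D^a(\beta_q/S)\|$.

The product rule gives $\|D^a\beta_q\|\le c_aN^{4a}$. Therefore $\sum_q\|D^a\beta_q\|\le c_aN^{6a}S$ for all $a\ge0$, and consequently $\|D^a(1/S)\|\le c_aN^{6a}/S$. Another use of the product rule gives (iii).
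\end{proof}

\paragraph{Stencils.}
Let $A_k$ be the set of multi-indices $\alpha\in\{0,1,\dots\}^N$ with $|\alpha|\le k$. It has $\binom{N+k}{k}\le(N+1)^k$ elements. For a step $\delta>0$, define
\begin{equation}
\label{eq:I}
I_\pi^{k,\delta}h(x)=\sum_{\alpha\in A_k}\binom{(x-p_\pi x)/\delta}{\alpha}\,\Delta_\delta^\alpha h(p_\pi x),
\end{equation}
where
\[
\binom v\alpha=\prod_{i=1}^N\frac{v_i(v_i-1)\cdots(v_i-\alpha_i+1)}{\alpha_i!},
\qquad
\Delta^\alpha_\delta h(z)=\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\binom\alpha\gamma h(z+\delta\gamma).
\]
This is Newton's interpolation formula on the stencil $p_\pi x+\delta A_k$, evaluated at $x$. It has three properties that we need.
\begin{itemize}
\setlength\itemsep{0em}
\item[(I1)] $I^{k,\delta}_\pi h=h$ if $h$ is a polynomial of degree at most $k$.
\item[(I2)] $I^{k,\delta}_\pi h(x)=h(x)$ if $p_\pi x=x$.
\item[(I3)] $g\cdot(I^{k,\delta}_\pi h)=I^{k,\delta}_{g\pi}(g\cdot h)$ for all $g\in G$.
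\end{itemize}
Property (I3) follows by substituting $\alpha\mapsto g\alpha$ in \eqref{eq:I}, since $gA_k=A_k$.

\paragraph{Coset averages.}
Choose one representative in each $G$-orbit of patterns, and let $\pi^*$ denote the representative of the orbit of $\pi$. Put
\begin{equation}
\label{eq:coset}
K_\pi=\{g\in G: g\pi^*=\pi\},\qquad
f_\pi=\frac1{|K_\pi|}\sum_{g\in K_\pi}g\cdot f .
\end{equation}
The set $K_\pi$ is a coset of the stabilizer $G_\pi$ and may be exponentially large. We will see that $f_\pi$ is nevertheless cheap to evaluate on the stencils where it is needed.

\paragraph{The layer.}
Fix nonnegative integers $k_0,k_1,\dots$ with $k_\ell\le k_{\ell+1}\le k_\ell+1$. For each \emph{level} $\ell\ge0$ put
\[
\delta_\ell=\frac{2^{-\ell}}{N+k_0},\qquad
r_\ell=(N+k_\ell)\delta_\ell,\qquad
\chi^\ell_\pi(x)=\chi_\pi(x/\delta_\ell),\qquad
I^\ell_\pi=I_\pi^{k_\ell,\delta_\ell}.
\]
Then $r_0=1$ and $r_{\ell+1}\le\frac34r_\ell$. We call $\pi$ \emph{active} at $(x,\ell)$ if $x\in\supp\chi_\pi^\ell$. In that case $\pi=\pi_\theta(x)$ for some $\theta\in(\delta_\ell/2,\delta_\ell)$, and \eqref{eq:close} gives $\|x-p_\pi x\|\le N\delta_\ell$. The layer is
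\begin{equation}
\label{eq:R}
\Sym f=\sum_{\ell\ge0}E_\ell,\qquad
E_0=\sum_\pi\chi^0_\pi\,I^0_\pi f_\pi,\qquad
E_\ell=\sum_{\sigma,\pi}\chi^{\ell-1}_\sigma\chi^\ell_\pi\,
\bigl(I^\ell_\pi f_\pi-I^{\ell-1}_\sigma f_\pi\bigr)\quad(\ell\ge1).
\end{equation}
Both interpolants in a summand of $E_\ell$ are applied to the same function $f_\pi$. Their difference is therefore small enough to compensate for the large derivatives of the gates. For this reason, the representatives $\pi^*$ chosen at different levels need not be compatible in any way.

When $k_\ell=k$ for all $\ell$, we write $\Sym_k$ and speak of the layer of order $k$.

\subsection{Equivariance to the Action of the Group}
\label{sec:inv}

\begin{proposition}
\label{prop:proj}
Let $f:\R^N\to W$ be any function. If $\delta_L$ is at most every positive gap of $x$, then $E_\ell(x)=0$ for all $\ell>L$. The operator $\Sym$ is linear, $\Sym f$ is equivariant, and $\Sym f=f$ whenever $f$ is equivariant.
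\end{proposition}

\begin{proof}
For $\ell\ge L$, the only pattern active at $(x,\ell)$ is $\pi=\pi_0(x)$, whose blocks consist of equal entries. Then $p_\pi x=x$, and (I2) gives the first claim. So the series \eqref{eq:R} is finite at every point, and it is clearly linear in $f$.

Since $K_{g\pi}=gK_\pi$, we have $g\cdot f_\pi=f_{g\pi}$. By Lemma~\ref{lem:gates}(i) and (I3), the action of $g$ only permutes the summands of each $E_\ell$. Thus $\Sym f$ is equivariant.

If $f$ is equivariant, then $f_\pi=f$ for all $\pi$. The gates of each level sum to $1$, so the series telescopes:
\[
E_0+\dots+E_L=\sum_\pi\chi^L_\pi\,I^L_\pi f .
\]
By (I2), the value of this sum at $x$ is $f(x)$.
\end{proof}

\subsection{Smoothness and Universality}
\label{sec:univ}

\begin{theorem}
\label{thm:smooth}
Let $G\le S_N$, the representation $\tau$ and the representatives $\pi^*$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
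\setlength\itemsep{0em}
\item If $f$ is $C^k$ on $\R^N$, then so is $\Sym_kf$, and for all $x$ and all $a\le k$,
\begin{equation}
\label{eq:norm}
\|D^a\Sym_kf(x)\|\le c_k\,N^{10k+1}\,\|f\|_{k,U_x}.
\end{equation}
\item If $k_\ell\to\infty$ and $k_\ell=o(\ell)$, then $\Sym f$ is $C^\infty$ whenever $f$ is.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first bounds the interpolation error. Note that the stencil moves with the point at which we differentiate. Put
\[
\Lambda(k,s)=(2N+2)^{2k}(N+k)^s .
\]

\begin{lemma}
\label{lem:interp}
Let $0\le a\le s\le k$, let $h$ be $C^s$, and suppose that $\|x-p_\pi x\|\le N\delta$. Put $r=(N+k)\delta$ and $\omega=\sup_{y\in B(x,r)}\|D^sh(y)-D^sh(x)\|$. Then
\[
\bigl\|D^a\bigl(h-I_\pi^{k,\delta}h\bigr)(x)\bigr\|\le c_s\,\Lambda(k,s)\,\delta^{s-a}\,\omega .
\]
\end{lemma}

\begin{proof}
By (I1), we may subtract from $h$ its Taylor polynomial of degree $s$ at $x$. Then $\|D^jh\|\le r^{s-j}\omega$ on $B(x,r)$ for all $j\le s$. This already bounds $D^ah(x)$, so it remains to bound the derivative of \eqref{eq:I}.

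The stencil $p_\pi x+\delta A_k$ lies in $B(x,r)$, and $p_\pi$ has norm $1$. Hence the $j$-th derivative of $y\mapsto\Delta^\alpha_\delta h(p_\pi y)$ at $x$ has norm at most $2^kr^{s-j}\omega$.

For complex $v$ with $\|v\|\le N+1$ and an integer $m\ge0$, we have $|v_i-m|/(m+1)\le N+1$. Thus $|\binom v\alpha|\le(N+1)^k$ for such $v$. By Cauchy's estimates, the $j$-th derivative of $\binom v\alpha$ has norm at most $c_j(N+1)^k$ when $\|v\|\le N$. The linear map $y\mapsto(y-p_\pi y)/\delta$ has norm at most $2/\delta$ and sends $x$ to such a point $v$.

There are at most $(N+1)^k$ terms in \eqref{eq:I}, so the product rule gives
\[
\|D^aI^{k,\delta}_\pi h(x)\|
\le c_s(N+1)^{2k}2^k\sum_{j=0}^a\delta^{-(a-j)}r^{s-j}\omega
\le c_s\Lambda(k,s)\,\delta^{s-a}\omega. \qedhere
\]
\end{proof}

The second lemma shows that only $O(N)$ levels matter near a given input, however small its gaps are. Call a level $\ell\ge1$ \emph{busy} for $x$ if some gap of $x$ lies in $[\delta_\ell/2,2\delta_\ell]$, and \emph{quiet} otherwise.

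\begin{lemma}
\label{lem:quiet}
Fewer than $3N$ levels are busy for $x$. If the levels $i,i+1,\dots,j$ are all quiet for $x$, then there is a pattern $\pi$, active at $(x,i-1)$ and at $(x,j)$, such that on a neighborhood of $x$,
\begin{equation}
\label{eq:run}
E_i+\dots+E_j=I^j_\pi f_\pi-I^{i-1}_\pi f_\pi .
\end{equation}
\end{lemma}

\begin{proof}
Each of the $N-1$ gaps lies in at most three of the intervals $[\delta_\ell/2,2\delta_\ell]$. If the levels $i,\dots,j$ are quiet, then no gap lies in $[\delta_j/2,\delta_{i-1}]$. By (S) and Lemma~\ref{lem:gates}, there is a single pattern $\pi$ with $\chi^\ell_\pi=1$ near $x$ for all $i-1\le\ell\le j$. The sum then telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For $f\in C^s$ define
\[
\omega_s(x,r)=\max_{g\in G}\ \sup_{y\in B(gx,r)}\|D^sf(y)-D^sf(gx)\| .
\]
The group acts by isometries on $\R^N$ and on $W$, and $f_\pi$ is an average of translates of $f$. Hence, for $h=f_\pi$, the number $\omega$ in Lemma~\ref{lem:interp} is at most $\omega_s(x,r)$. Likewise $\|f_\pi\|_{s,B(x,1)}\le\|f\|_{s,U_x}$. Each $E_\ell$ is a finite sum of $C^s$ functions.

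\emph{A single level.} Let $\ell\ge1$ and $a\le s\le k_{\ell-1}$. A pair $(\sigma,\pi)$ contributes to $D^aE_\ell(x)$ only if $\sigma$ is active at $(x,\ell-1)$ and $\pi$ is active at $(x,\ell)$. For such a pair, Lemma~\ref{lem:interp} applies to both brackets in
\[
I^\ell_\pi f_\pi-I^{\ell-1}_\sigma f_\pi=(f_\pi-I^{\ell-1}_\sigma f_\pi)-(f_\pi-I^\ell_\pi f_\pi).
\]
By Lemma~\ref{lem:gates}(iii), $\sum_{\sigma,\pi}\|D^j(\chi^{\ell-1}_\sigma\chi^\ell_\pi)\|\le c_jN^{6j}\delta_\ell^{-j}$. The product rule and $\delta_\ell\le1$ now give
\begin{equation}
\label{eq:level}
\begin{split}
\|D^aE_\ell(x)\|
&\le c_s\sum_{j=0}^aN^{6j}\delta_\ell^{-j}\,\Lambda(k_\ell,s)\,\delta_\ell^{\,s-a+j}\,\omega_s(x,r_{\ell-1})\\
&\le c_s\,N^{6s}\Lambda(k_\ell,s)\,\omega_s(x,r_{\ell-1}).
\end{split}
\end{equation}

\emph{Part (a).} Take $s=k$, and note that $\Lambda(k,k)\le c_kN^{3k}$. Fix $x$ and $0\le L<L'$. By Lemma~\ref{lem:quiet}, the levels $L+1,\dots,L'$ split into fewer than $3N$ busy levels and at most $3N$ runs of quiet levels. We bound each busy level by \eqref{eq:level}. We bound each run by applying Lemma~\ref{lem:interp} to the two interpolants in \eqref{eq:run}. For $a\le k$ this gives
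\begin{equation}
\label{eq:tail}
\bigl\|D^a(E_{L+1}+\dots+E_{L'})(x)\bigr\|\le c_k\,N^{9k+1}\,\omega_k(x,r_L).
\end{equation}
Since $D^kf$ is continuous, the right side tends to $0$ as $L\to\infty$, uniformly for $x$ in compact sets. So the series \eqref{eq:R} converges locally uniformly together with its derivatives of order at most $k$, and $\Sym_kf$ is $C^k$.

It remains to bound $E_0$. We have $\omega_k(x,1)\le2\|f\|_{k,U_x}$. If $\pi$ is active at $(x,0)$, Lemma~\ref{lem:interp} gives $\|D^jI^0_\pi f_\pi(x)\|\le c_kN^{3k}\|f\|_{k,U_x}$ for $j\le k$. The derivatives of the gates contribute a factor of at most $c_kN^{6k}\delta_0^{-k}\le c_kN^{7k}$. Hence $\|D^aE_0(x)\|\le c_kN^{10k}\|f\|_{k,U_x}$. Adding \eqref{eq:tail} with $L=0$ and letting $L'\to\infty$ proves \eqref{eq:norm}.

\emph{Part (b).} Fix $N$ and $s$. Every $E_\ell$ is smooth, and \eqref{eq:level} applies for all large $\ell$. We have $\omega_s(x,r_{\ell-1})\le r_{\ell-1}\|f\|_{s+1,U_x}$. Since $k_\ell=o(\ell)$, we also have $\Lambda(k_\ell,s)\,r_{\ell-1}=2^{-\ell+o(\ell)}$. So the series converges in $C^s$ on compact sets, for every $s$.
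\end{proof}

The bound \eqref{eq:norm} turns every approximation of an equivariant function into an exactly equivariant approximation.

\begin{corollary}
\label{cor:univ}
Let $F$ be an equivariant $C^k$ function on $\R^N$, let $V\subset\R^N$ be compact, and put $V^+=\bigcup_{x\in V}U_x$. For every $C^k$ function $f$,
\[
\|\Sym_kf-F\|_{k,V}\le c_kN^{10k+1}\,\|f-F\|_{k,V^+}.
\]
In particular, the functions $\Sym_kf$, where $f$ is a $\tanh$ network with one hidden layer, approximate $F$ arbitrarily well in $\|\cdot\|_{k,V}$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:proj} gives $\Sym_kf-F=\Sym_k(f-F)$, and \eqref{eq:norm} applies. Networks with one hidden layer and a smooth non-polynomial activation approximate every $C^k$ function, together with its derivatives of order at most $k$, uniformly on compact sets \citep[Theorem~4.1]{pinkus}.
\end{proof}

The corollary also applies to the architecture of \citet{kicki}. A sum-product channel is $|G|$ times the Reynolds average of $\prod_j\phi_j(x_j)$, where the $x_j$ are the rows of the input. Replace it by $\Sym_k[\prod_j\phi_j(x_j)]$. Polynomials are dense in $C^k$, and every monomial is such a product. So the new channels, with $\tanh$ encoders $\phi_j$, span a dense subspace of the invariant $C^k$ functions.

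\subsection{Analysis of Computational Complexity}
\label{sec:cost}

We count operations on exact real numbers. The operations are arithmetic, comparison, evaluation of the fixed function $\psi$, of $\lfloor\log_2t\rfloor$ and of powers of two, and access to an entry of $\tau(g)$. A \emph{canonization call} takes a pattern $\pi$ and returns an element $g_\pi\in K_\pi$ together with at most $N^2$ generators of $G_\pi$. A pattern is a string that assigns a block number to each coordinate, so this is the usual problem of canonizing a string under a permutation group.

\begin{theorem}
\label{thm:cost}
For every $G\le S_N$ and every $x\in\R^N$, the value $\Sym_kf(x)$ is a linear function of the values of $f$ at no more than
\begin{equation}
\label{eq:count}
(N^2+16N)\binom{N+k}{k}
\end{equation}
points of $U_x$. The points and the coefficients do not depend on $f$. They can be computed with at most $N$ canonization calls and $(N^{k+1}\dim W)^{O(1)}$ further operations. For a general sequence $(k_\ell)$, the count \eqref{eq:count} holds with $k=k_t$ on all inputs whose entries are integer multiples of $2^{-t}$.
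\end{theorem}

\begin{proof}
Truncate the series at a level $L$ given by Proposition~\ref{prop:proj}. For entries in $2^{-t}\mathbb Z$ we may take $L=t$. Replace each maximal run of quiet levels by \eqref{eq:run}. What remains is a linear combination of values $I^\ell_\sigma f_\pi(x)$ with $\ell\le L$, where $\sigma$ and $\pi$ are patterns of $x$, and $\pi$ refines or equals $\sigma$.

We count these values. Let $m_\ell$ be the number of gaps in $(\delta_\ell/2,\delta_\ell)$, so that $\sum_\ell m_\ell<N$. At most $1+m_\ell$ patterns are active at $(x,\ell)$. Level $0$ contributes at most $N$ values, and the quiet runs at most $6N$. The busy levels contribute at most
\[
\sum_{\ell\text{ busy}}(1+m_\ell)(2+m_{\ell-1})\le 6N+3N+N^2 .
\]
The total is at most $N^2+16N$.

One value $I^\ell_\sigma f_\pi(x)$ depends only on the restriction of $f_\pi$ to the stencil $Z=p_\sigma x+\delta_\ell A_{k_\ell}\subset B(x,1)$. The group $H=G_\pi$ preserves each block of $\pi$, and hence each block of $\sigma$. It therefore fixes $p_\sigma x$ and maps $Z$ to itself. So $H$ acts orthogonally on the space $W^Z$ of functions from $Z$ to $W$. Since $K_\pi=Hg_\pi$,
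\[
f_\pi|_Z=\frac1{|H|}\sum_{h\in H}h\cdot\bigl((g_\pi\cdot f)|_Z\bigr).
\]
Thus $f_\pi|_Z$ is the orthogonal projection of $(g_\pi\cdot f)|_Z$ onto the $H$-fixed vectors of $W^Z$. It uses only the values of $f$ on $g_\pi^{-1}Z\subset U_x$. This proves \eqref{eq:count}.

The $H$-fixed vectors are those fixed by the generators of $H$, so the projection is found by linear algebra in dimension $|Z|\dim W$. The busy levels are read from the binary logarithms of the gaps. At each busy level and at level $0$, the gates take $N^{O(1)}$ operations. Finally, $x$ has at most $N$ patterns, and each is canonized once.
\end{proof}

The layer evaluates $f$ at points that are not rearrangements of $x$. This cannot be avoided. An \emph{orbit average} is an operator on scalar functions of the form
\begin{equation}
\label{eq:frame}
\Avg f(x)=\sum_{g\in G}w_g(x)\,f(g^{-1}x),\qquad\sum_{g\in G}w_g(x)=1 .
\end{equation}
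The weights $w_g:\R^N\to\R$ do not depend on $f$. They may be negative or discontinuous. Canonicalizations, frames and weighted frames all have this form.

\begin{theorem}
\label{thm:lower}
Let $G\le S_N$. Suppose that the orbit average $\Avg f$ is $G$-invariant and differentiable on $\R^N$ for every smooth, compactly supported $f$. Then for every $\eta>0$ there is a nonempty open set of inputs on which the $|G|$ points $g^{-1}x$ are distinct and
\[
\bigl|\,|G|\,w_g(x)-1\bigr|<\eta\qquad\text{for all }g\in G .
\]
In particular, on an open set of inputs, $\Avg f(x)$ depends on $|G|$ different values of $f$.
\end{theorem}

\begin{proof}
For $y\in Gx$, let $\mu_x(y)$ be the sum of the weights $w_g(x)$ with $g^{-1}x=y$. Call $x$ \emph{balanced} if $\bigl|\,|Gx|\,\mu_x(y)-1\bigr|<\eta$ for all $y\in Gx$. The origin is balanced. We claim that if $x$ is balanced and $e_i$ is a standard basis vector, then $x+\varepsilon e_i$ is balanced for all sufficiently small $\varepsilon>0$.

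Let $H$ be the stabilizer of $x$, let $O=Hi$ be the orbit of the index $i$, and let $\mathbf 1_O$ be its indicator vector. Fix $y=gx$. For small $\varepsilon$, the points of the orbit of $x+\varepsilon e_i$ that lie near $y$ are $y+\varepsilon e_j$ with $j\in gO$. So this orbit has $|Gx|\,|O|$ points, and the stabilizer of $x+\varepsilon e_i$ is $\{h\in H:h(i)=i\}$. The only point of the orbit of $x+\varepsilon\mathbf 1_O$ near $y$ is $y+\varepsilon\mathbf 1_{gO}$.

Fix $j\in gO$. Take a smooth, compactly supported $\zeta$ that equals $1$ near $y$ and $0$ near the other points of $Gx$. Let $f(z)=\zeta(z)(z_j-y_j)$. Then $\Avg f(x)=0$, and for small $\varepsilon>0$,
\[
\Avg f(x+\varepsilon e_i)=\varepsilon\,\mu_{x+\varepsilon e_i}(y+\varepsilon e_j),
\qquad
\Avg f(x+\varepsilon\mathbf 1_O)=\varepsilon\,\Avg\zeta(x+\varepsilon\mathbf 1_O).
\]
The function $\Avg\zeta$ is continuous and equals $\mu_x(y)$ at $x$. So the derivative of $\Avg f$ at $x$ in the direction $\mathbf 1_O$ is $\mu_x(y)$. By invariance, the gradient of $\Avg f$ at $x$ is fixed by $H$, so its entries are constant on $O$. Hence $\partial_i\Avg f(x)=\mu_x(y)/|O|$, and the first identity gives
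\[
\lim_{\varepsilon\to0^+}\mu_{x+\varepsilon e_i}(y+\varepsilon e_j)=\frac{\mu_x(y)}{|O|}.
\]
There are finitely many pairs $(y,j)$, so the claim follows.

Applying the claim for $i=1,\dots,N$ in turn gives a balanced point $x$ with trivial stabilizer. Near this point, $w_g$ coincides with $\Avg\zeta$ for a bump function $\zeta$ at $g^{-1}x$, so it is continuous. The strict inequalities therefore hold on a neighborhood of $x$.
\end{proof}

Some isomorphism computation is also unavoidable, wherever the evaluation points are placed.

\begin{proposition}
\label{prop:iso}
Let $\mathcal Pf(x)=\int f\,d\nu_x$, where each $\nu_x$ is a finitely supported signed measure. Suppose that $\mathcal Pf$ is $G$-invariant for all smooth $f$, and that $\mathcal Pf=f$ for all smooth invariant $f$. Then $\nu_x=\nu_y$ if and only if $y\in Gx$.
\end{proposition}

\begin{proof}
If $y\in Gx$, then $\nu_x$ and $\nu_y$ agree on all smooth functions, so they are equal. If $\nu_x=\nu_y$, then all smooth invariant functions agree at $x$ and $y$. One such function is $z\mapsto\prod_{g\in G}\|z-gx\|_2^2$, which vanishes exactly on $Gx$.
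\end{proof}

Let $G$ be the group of vertex permutations acting on adjacency matrices. By Proposition~\ref{prop:iso}, an algorithm that lists the evaluation points and weights of any such operator gives a graph isomorphism test, with polynomial overhead in the same model of computation.

\section{Analyses of Particular Groups}
\label{sec:cases}

By Theorem~\ref{thm:cost}, the running time depends on the group only through the canonization calls. We use two published results, for a group $G\le S_N$ given by generators. A canonical representative of the $G$-orbit of a string, and the coset of group elements that map it to the string, can be computed
\begin{itemize}
\setlength\itemsep{0em}
\item in time $N^{O(1)}$ if the nonabelian composition factors of $G$ have bounded order, and in particular if $G$ is solvable \citep{babailuks};
\item in time $\exp((\log N)^{O(1)})$ for every $G$ \citep{babai16,babai19}.
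\end{itemize}

When $S_n$ permutes the rows of an $n\times d$ input, a pattern is an $n\times d$ array of block numbers. Sorting its rows lexicographically gives $\pi^*$ and $g_\pi$, and the transpositions of equal rows generate $G_\pi$. For $A_n$, we take the sorted array if it lies in the $A_n$-orbit of $\pi$, and otherwise the sorted array with its first two rows exchanged. The stabilizer is the even part of the stabilizer in $S_n$. Both computations take polynomial time. Table~\ref{tab:cost} collects the resulting bounds.

\begin{table}[ht]
\centering
\caption{Cost of the layer $\Sym_k$ per input, for fixed $k$ and scalar output, in exact real arithmetic. In the invariant case, Theorem~\ref{thm:lower} forces $|G|$ evaluations on every orbit average that preserves differentiability.}
\label{tab:cost}
\medskip
\begin{tabular}{lcc}
\toprule
Group & Network evaluations & Other operations\\
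\midrule
$S_n$ or $A_n$ on $n$ rows of length $d$ & $O((nd)^{k+2})$ & $(nd)^{O(1)}$\\
Solvable $G\le S_N$ & $O(N^{k+2})$ & $N^{O(1)}$\\
$S_n$ on weighted graphs with $n$ vertices & $O(n^{2k+4})$ & $\exp((\log n)^{O(1)})$\\
Arbitrary $G\le S_N$ & $O(N^{k+2})$ & $\exp((\log N)^{O(1)})$\\
\bottomrule
\end{tabular}
\end{table}

Two cases are of particular interest. First, let $\tau$ be the sign representation of $S_n$ and let $k=2$. From any $C^2$ function of $n$ points in $\R^3$, the layer produces an exactly antisymmetric $C^2$ function, using $O(n^4)$ evaluations and polynomially many other operations. Antisymmetric functions are left unchanged.

Second, let the input be the list of interatomic distances of a molecule, and let $G$ exchange identical atoms, as in \citet{braams}. Then $\Sym_1f$ is invariant under these exchanges and under rigid motions. It has continuous forces at every configuration of distinct atoms, including symmetric configurations in which many distances are equal.

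\section{Discussion and Conclusion}
\label{sec:conc}

The cost proportional to $|G|$ that limits group averaging and the sum-product layer is shared by every orbit average that preserves differentiability on $\R^N$. It can be avoided by interpolating the network near the points where clusters of input entries collapse. The stabilizer of such a point may be huge, but it permutes a stencil of polynomial size, and only $O(N)$ scales matter for any input. For every permutation group and every fixed $k$, this gives an exact $C^k$ symmetrization with polynomially many evaluations and polynomial norm. By Theorems~\ref{thm:smooth}(b) and~\ref{thm:cost}, infinite differentiability costs $N^{O(k_t)}$ evaluations on inputs with $t$ binary places, where $k_t$ may tend to infinity as slowly as we wish.

The results have several limitations. On functions that are not equivariant, $\Sym$ generally differs from the Reynolds operator, so it does not compute permanents. We bound it in $C^k$ norms only, and we do not claim that it preserves positivity or analyticity. The lower bound of Theorem~\ref{thm:lower} uses inputs with repeated entries, and it does not apply to domains that exclude them. The running time for general groups is quasi-polynomial, and by Proposition~\ref{prop:iso} a polynomial bound would give a polynomial graph isomorphism test in the same model. Finally, we report no experiments. The exponents have not been optimized, and finite differences at small steps would need care in floating-point arithmetic.

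Two questions remain open. We do not know whether the number of evaluations must grow like $N^{\Omega(k)}$ for some groups. It would also be useful to extend the construction to compact groups that are not finite.

\begin{thebibliography}{99}
\setlength\itemsep{0em}

\bibitem[Babai(2016)]{babai16}
L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

\bibitem[Babai(2019)]{babai19}
L.~Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In \emph{STOC}, 2019.

\bibitem[Babai and Luks(1983)]{babailuks}
L.~Babai and E.~M. Luks. Canonical labeling of graphs. In \emph{STOC}, 1983.

\bibitem[Balan and Tsoukanis(2023)]{balan}
R.~Balan and E.~Tsoukanis. G-invariant representations using coorbits: injectivity properties. arXiv:2310.16365, 2023.

\bibitem[Braams and Bowman(2009)]{braams}
B.~J. Braams and J.~M. Bowman. Permutationally invariant potential energy surfaces in high dimensionality. \emph{International Reviews in Physical Chemistry}, 28, 2009.

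\bibitem[Cahill et~al.(2022)]{cahill}
J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

\bibitem[Cohen and Welling(2016)]{cohen}
T.~Cohen and M.~Welling. Group equivariant convolutional networks. In \emph{ICML}, 2016.

\bibitem[Dym and Gortler(2022)]{dymgortler}
N.~Dym and S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

\bibitem[Dym et~al.(2024)]{dls}
N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{ICML}, 2024.

\bibitem[Fefferman(2005)]{fefferman}
C.~Fefferman. Interpolation and extrapolation of smooth functions by linear operators. \emph{Revista Matem\'atica Iberoamericana}, 21, 2005.

\bibitem[Fefferman and Klartag(2009)]{fk}
C.~Fefferman and B.~Klartag. Fitting a $C^m$-smooth function to data II. \emph{Revista Matem\'atica Iberoamericana}, 25, 2009.

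\bibitem[Garg et~al.(2019)]{garg}
A.~Garg, C.~Ikenmeyer, V.~Makam, R.~Oliveira, M.~Walter, and A.~Wigderson. Search problems in algebraic complexity, GCT, and hardness of generators for invariant rings. arXiv:1910.01251, 2019.

\bibitem[Kaba et~al.(2023)]{kaba}
S.-O. Kaba, A.~K. Mondal, Y.~Zhang, Y.~Bengio, and S.~Ravanbakhsh. Equivariance with learned canonicalization functions. In \emph{ICML}, 2023.

\bibitem[Kicki et~al.(2020)]{kicki}
P.~Kicki, M.~Ozay, and P.~Skrzypczy\'nski. A computationally efficient neural network invariant to the action of symmetry subgroups. arXiv:2002.07528, 2020.

\bibitem[Kim et~al.(2023)]{kim}
J.~Kim, T.~D. Nguyen, A.~Suleymanzade, H.~An, and S.~Hong. Learning probabilistic symmetrization for architecture agnostic equivariance. In \emph{NeurIPS}, 2023.

\bibitem[Lin et~al.(2023)]{lin}
J.~Lin, G.~Goldshlager, and L.~Lin. Explicitly antisymmetrized neural network layers for variational Monte Carlo simulation. \emph{Journal of Computational Physics}, 474, 2023.

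\bibitem[Maron et~al.(2019)]{maron}
H.~Maron, E.~Fetaya, N.~Segol, and Y.~Lipman. On the universality of invariant networks. In \emph{ICML}, 2019.

\bibitem[Pfau et~al.(2020)]{pfau}
D.~Pfau, J.~S. Spencer, A.~G.~D.~G. Matthews, and W.~M.~C. Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Physical Review Research}, 2, 2020.

\bibitem[Pinkus(1999)]{pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.

\bibitem[Pozdnyakov and Ceriotti(2023)]{pozdnyakov}
S.~Pozdnyakov and M.~Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In \emph{NeurIPS}, 2023.

\bibitem[Puny et~al.(2022)]{puny}
O.~Puny, M.~Atzmon, H.~Ben-Hamu, I.~Misra, A.~Grover, E.~J. Smith, and Y.~Lipman. Frame averaging for invariant and equivariant network design. In \emph{ICLR}, 2022.

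\bibitem[Qi et~al.(2017)]{qi}
C.~R. Qi, H.~Su, K.~Mo, and L.~J. Guibas. PointNet: deep learning on point sets for 3D classification and segmentation. In \emph{CVPR}, 2017.

\bibitem[Richter-Powell et~al.(2023)]{sortlet}
J.~Richter-Powell, L.~Thiede, A.~Aspuru-Guzik, and D.~Duvenaud. Sorting out quantum Monte Carlo. arXiv preprint, 2023.

\bibitem[Siegel et~al.(2026)]{siegel}
J.~W. Siegel, S.~Hordan, H.~Lawrence, A.~Syed, and N.~Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

\bibitem[Valiant(1979)]{valiant}
L.~G. Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science}, 8, 1979.

\bibitem[Whitney(1934)]{whitney}
H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the American Mathematical Society}, 36, 1934.

\bibitem[Yarotsky(2018)]{yarotsky}
D.~Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306, 2018.

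\bibitem[Zaheer et~al.(2017)]{zaheer}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

\end{thebibliography}
\end{document}
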